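# Group Identification with Near-Optimal Guarantees in Terms of the Query Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In group identification, also called equivalence class determination, one of $M$ objects is drawn from a known prior, and its group must be found by binary queries of least expected total cost. Bellala and Scott stated the approximation ratio $2\ln(1/(\sqrt3\,\pi_{\min}))+1$, where $\pi_{\min}$ is the least prior probability, and later work achieved $O(\log M)$. We give a randomized polynomial-time algorithm with expected ratio $\ln\Delta+O(1)$, where $\Delta\le M/2$ bounds the number of objects on the smaller side of a query. This is optimal up to an additive $O(\ln\ln\Delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For queries of unrestricted size, we also give a deterministic polynomial-time algorithm with ratio $\ln M-\ln\ln M+O(1)$. Both results allow arbitrary positive priors and query costs.

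## 1 Introduction

A physician who is choosing a treatment need not determine the exact condition of the patient. It is enough to find a class of conditions that all call for that treatment. Similar tasks occur in emergency response and in active learning with persistent noise [1, 2, 3]. The common model has a set $\Theta$ of $M$ objects, divided into groups, and a collection $Q$ of subsets of $\Theta$, called queries. An object $\theta$ is drawn from a known prior. Asking $q$ costs $c(q)$ and reveals whether $\theta\in q$. The aim is a decision tree of least expected cost that determines the group of $\theta$. This is NP-hard even for object identification, where every group is a singleton [4].

Bellala and Scott [1] introduced the greedy algorithm Modified GGBS and stated the ratio $2\ln(1/(\sqrt3\,\pi_{\min}))+1$ for it. Golovin, Krause and Ray [3] stated a similar ratio for $\mathrm{EC}^2$. Both analyses use a covering theorem for adaptive submodular functions whose original proof had an error [6]. Later versions of that theorem have a squared logarithm [5] or an extra factor of 4 [7].

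Gupta, Nagarajan and Ravi [8] obtained the prior-independent ratio $O(\log M)$ for object identification with unequal costs. Cicalese, Laber and Saettler [9], and then Navidi, Kambadur and Nagarajan [10], obtained it for group identification. These are the closest earlier results. Zhuo and Nagarajan [11] estimate that their leading constants exceed 100, and prove the ratio $8(1+\ln M)$ for object identification. More is known about object identification under the uniform prior [12, 13, 14], including a sublogarithmic ratio for unit costs [13].

Group identification contains weighted set cover, which has two sharper guarantees. One is $1+\ln\Delta$ for sets of size at most $\Delta$ [15]. The other is $\ln M-\ln\ln M+O(1)$ for $M$ elements (see [16] for unit costs and [17] for general costs). This paper extends both to group identification, up to additive constants.

Our main result is the randomized ratio $\ln\Delta+O(1)$ for queries with at most $\Delta$ objects on their smaller side. Since $\Delta\le M/2\le1/(2\pi_{\min})$, its leading term is at most half of that in [1]. For fixed $\Delta$, the ratio stays bounded however many objects there are and however skewed the prior is. Our additive constants are large, so the improvements are asymptotic. The proofs do not use adaptive submodularity.

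### 1.1 Notation

There are $N$ queries and $K\ge2$ nonempty groups $\Theta^1,\dots,\Theta^K$. The priors $\pi(\theta)$ and costs $c(q)$ are positive rationals, and any two objects from different groups are separated by some query. Write $c_{\min}$ for the least query cost and $c(Q)$ for the sum of all query costs.

The expected cost of a tree $T$ is $c_{\rm avg}(T)$. Fix an optimal tree $T^*$, let $c^*(\theta)$ be its cost on $\theta$, and put $\mathrm{OPT}=c_{\rm avg}(T^*)$. Then $c_{\min}\le c^*(\theta)\le c(Q)$. Complementing a query does not change the problem, so we assume $|q|\le M/2$ for all $q$.

For nonempty $S\subseteq\Theta$, let $p_S$ be the prior conditioned on $S$. The set $S$ is *pure* if it lies in one group, and *mixed* otherwise. A *rival* of $\theta$ is an object from another group, and $n_S(\theta)$ is the number of rivals of $\theta$ in $S$. The mean number of rivals is
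$$W(S)=\sum_{\theta\in S}p_S(\theta)\,n_S(\theta),$$
which is at least 1 for mixed $S$. Given a query $q$, we write $S^0=S\setminus q$ and $S^1=S\cap q$, and omit empty parts from sums. Finally, $x^+=\max\{x,0\}$ and $\ln^+x=\ln\max\{x,1\}$.

## 2 Spine Search

The algorithm asks a list of queries, called the *spine*, until one of them returns 1. A greedy rule then handles the set $U$ of objects that remain. We describe this rule first.

Identify the group labels with distinct nonzero vectors of $\mathbb F_2^j$, where $K<2^j\le2K$. For $w\in\mathbb F_2^j$, let $\Gamma_w$ be the union of the groups $\Theta^k$ with $\langle w,k\rangle=1$. For any ordered pair of distinct groups, exactly a quarter of the $w$ put the first inside $\Gamma_w$ and the second outside. For nonempty $S\subseteq U$, define
$$\psi_w(S)=p_S(\Gamma_w)\,\frac{|S\setminus\Gamma_w|}{|U\setminus\Gamma_w|},\qquad \Psi(S)=2^{-j}\sum_w\psi_w(S)^{1/6},$$
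with $0/0=0$. The *gain* of a query at a mixed set $S$ is
$$g(S,q)=6\left(1-\sum_{b=0}^1p_S(S^b)\frac{\Psi(S^b)}{\Psi(S)}\right).\tag{1}$$
A *greedy step* asks a query that maximizes $g(S,q)/c(q)$.

Figure 1 gives the full algorithm. For a vector $x$ indexed by queries, it uses the notation $x(\theta)=\sum_{q\ni\theta}x_q$.

> **Spine Search**
>
> Try every $\Delta\in\{1,\dots,M\}$, every group $G$, and every $L=c_{\min}(1+1/M)^i\le2c(Q)$ with integer $i\ge0$. Return the cheapest of the trees built as follows.
>
> **Initialize:** $S=\Theta$ and $Q'=\{q:|q|\le\Delta,\ c(q)\le L\}$. Fix a rational $h$ with $\max\{1,\ln\Delta\}\le h\le1+\ln\Delta$.
>
> 1. While $S\ne\emptyset$ and $\min_{q\in Q'}c(q)/p_S(q)\le2L$, append a minimizer $q$ to the spine and replace $S$ by $S\setminus q$. Keep $S$ fixed from now on. If it is empty, go to step 4.
> 2. Let $\mathcal X$ be the set of $x\in[0,1]^{Q'}$ with $\sum_qc(q)x_q\le L$ and $x(\theta)\ge1$ for all $\theta\in S\setminus G$. If $\mathcal X$ is empty, abandon this trial. Otherwise find $x\in\mathcal X$ such that
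> $$\sum_{\theta\in S}p_S(\theta)\frac{x'(\theta)}{x(\theta)+1/h}\le2\quad\text{for all }x'\in\mathcal X.\tag{2}$$
> 3. Give each query an independent exponential time $t_q$ of rate $x_q$. Select $q$ if $t_q\le h$, or if $q$ is the earliest query containing some object of $S\setminus G$. Append the selected queries in order of time.
> 4. On every branch where the spine first returns 1, let $U$ be the remaining set, and take greedy steps until the group is known.
>
> **Figure 1:** Algorithm for group identification with unequal query costs.

Every object that answers 0 along the whole spine lies in $G$, so the tree is always correct. Queries that do not split the remaining set are deleted.

**Theorem 1.** *Consider a group identification problem with binary queries, positive priors and positive costs. Suppose that every query used by some optimal tree $T^*$ has at most $\Delta$ objects on its smaller side. Spine Search runs in polynomial time and returns a correct tree $\widehat T$ with*
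$$\mathbb E\,c_{\rm avg}(\widehat T)\le(\ln\Delta+70)\,c_{\rm avg}(T^*),$$
*where the expectation is over the random choices of the algorithm.*

*Proof.* See Appendix B. □

The cost of a tree can be computed. By Markov's inequality, the best of $O(\log M\log(1/\delta))$ runs therefore has ratio at most $\ln\Delta+71$ with probability at least $1-\delta$.

The spine and the greedy steps can each lose a factor $\ln\Delta$, and the difficulty is to keep these losses from adding up. An object of $G$ that leaves the spine at time $t$ has about $\Delta e^{-t}$ rivals left, so its time on the spine is recovered in step 4. This suffices for the objects that answer 0 throughout $T^*$. Condition (2) makes all other objects leave the spine quickly on average, although the algorithm does not know which objects they are.

Several ingredients come from earlier work. Trees built around a spine appear in [8, 9], and progress is measured by counting eliminated objects in [10, 11, 12]. Step 1 is the greedy rule for min-sum set cover [18]. Condition (2) is an approximate form of proportional fairness [19], and step 3 is rounding by exponential clocks [20]. The comparison of tail probabilities in our analysis is in the spirit of [7, 18].

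### 2.1 Large Queries

When $\Delta$ is comparable to $M$, a different algorithm gives a better bound. Put $m=\lceil\log_2M\rceil$ and $U=\Theta$. At a mixed set $S$, apply the first of these rules that fits.

1. If $|S|\le4m$, finish with an optimal tree for $S$.
2. If $W(S)\ge m$, take a greedy step.
3. Otherwise take a *clearing step*, defined in Appendix C. It determines the group with probability at least $1/8$.

For set cover, Cygan, Kowalik and Wykurz [17] combine greedy choices with an exact solution of a small remainder. Here the remainder need not be small, because a very large group can survive together with a few rivals. The clearing step deals with this case.

**Theorem 2.** *For group identification with binary queries, positive priors and positive costs, this deterministic algorithm runs in polynomial time and returns a correct tree $\widehat T$ with*
$$c_{\rm avg}(\widehat T)\le(\ln M-\ln\ln M+300)\,c_{\rm avg}(T^*).$$

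*Proof.* See Appendix C. □

### 2.2 Lower Bounds

We recall the standard reduction from set cover. Make the elements one group and the sets the queries. Add a second group with one object, which has prior $1-\varepsilon$ and belongs to no query. A cover of cost $C$ gives a tree of expected cost at most $C$. Conversely, the all-zero path of any correct tree $T$ is a cover of cost at most $c_{\rm avg}(T)/(1-\varepsilon)$.

Trevisan [21] proved that set cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. Thus Theorem 1 is optimal up to an additive $O(\ln\ln\Delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For each fixed $\varepsilon>0$, the ratio $(1-\varepsilon)\ln M$ is also NP-hard [22]. Hence the leading constant in Theorem 2 is optimal unless $\mathrm P=\mathrm{NP}$.

## 3 Conclusions

With binary queries and arbitrary positive priors and costs, group identification can be approximated in randomized polynomial time within $\ln\min\{\Delta,\,M/\ln M\}+O(1)$. This agrees with the classical guarantees for weighted set cover up to an additive constant. We have not optimized the constants or tested the algorithms, and the running time in Theorem 2 has high degree. Derandomizing Theorem 1 and treating queries with more than two answers remain open.

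## References

[1] G. Bellala and C. Scott, "Modified group generalized binary search with near-optimal performance guarantees," manuscript, 2010.

[2] G. Bellala, S. K. Bhavnani, and C. Scott, "Extensions of generalized binary search to group identification and exponential costs," *NIPS*, 2010.

[3] D. Golovin, A. Krause, and D. Ray, "Near-optimal Bayesian active learning with noisy observations," *NIPS*, 2010.

[4] L. Hyafil and R. Rivest, "Constructing optimal binary decision trees is NP-complete," *Information Processing Letters*, vol. 5, 1976.

[5] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," arXiv:1003.3967, revised 2017.

[6] F. Nan and V. Saligrama, "Comments on the proof of adaptive submodular function minimization," arXiv:1705.03771, 2017.

[7] H. Al-Thani, Y. Cui, and V. Nagarajan, "Minimum cost adaptive submodular cover," arXiv:2208.08351.

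[8] A. Gupta, V. Nagarajan, and R. Ravi, "Approximation algorithms for optimal decision trees and adaptive TSP problems," *Mathematics of Operations Research*, vol. 42, 2017.

[9] F. Cicalese, E. Laber, and A. Saettler, "Decision trees for function evaluation: Simultaneous optimization of worst and expected cost," *Algorithmica*, vol. 79, 2017.

[10] F. Navidi, P. Kambadur, and V. Nagarajan, "Adaptive submodular ranking and routing," *Operations Research*, vol. 68, 2020.

[11] Z. Zhuo and V. Nagarajan, "A simple approximation algorithm for optimal decision tree," arXiv:2505.15641, 2025.

[12] M. Adler and B. Heeringa, "Approximating optimal binary decision trees," *Algorithmica*, vol. 62, 2012.

[13] R. Li, P. Liang, and S. Mussmann, "A tight analysis of greedy yields subexponential time approximation for uniform decision tree," *SODA*, 2020.

[14] M. Szyfelbein, "Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover," arXiv:2604.12036, 2026.

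[15] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, vol. 4, 1979.

[16] P. Slavík, "A tight analysis of the greedy algorithm for set cover," *Journal of Algorithms*, vol. 25, 1997.

[17] M. Cygan, Ł. Kowalik, and M. Wykurz, "Exponential-time approximation of weighted set cover," *Information Processing Letters*, vol. 109, 2009.

[18] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, vol. 40, 2004.

[19] F. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, vol. 8, 1997.

[20] N. Buchbinder, J. Naor, and R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," *STOC*, 2013.

[21] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *STOC*, 2001.

[22] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014.

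[23] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Information Processing Letters*, vol. 70, 1999.

[24] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, 1956.

## Appendix A. Short Review of Standard Tools

**Optional stopping.** If a nonnegative supermartingale $(Z_t)$ starts at a value at most 1, then $\mathbb E[Z_\rho\mathbf 1_{\rho<\infty}]\le1$ for every stopping time $\rho$.

**Exact solutions.** Dynamic programming over subsets solves weighted set cover on $n$ elements in $2^n$ times polynomial time. The same holds for group identification on $n$ objects.

**Budgeted coverage** (see [23]). Suppose that sets of total cost at most $\tau$ can cover elements of total weight $F$. Then sets of total cost at most $2\tau$ that cover weight at least $F/2$ can be found in polynomial time.

To do so, discard the sets that cost more than $\tau$. Choose sets greedily by new weight per unit cost until the total cost reaches $\tau$ or nothing more can be covered. While the covered weight is below $F$, a choice of cost $c$ multiplies the shortfall by at most $1-c/\tau\le e^{-c/\tau}$. The final shortfall is therefore at most $F/e$.

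## Appendix B. Proof of Theorem 1

We work with exact real numbers, and treat finite precision at the end of this appendix. The proof uses Lemma 1 below to bound the cost of the greedy steps.

Let $P$ be the all-zero path of $T^*$, let $\ell$ be its cost, and let $G$ be the group at its leaf. Let $D$ be the union of the queries on $P$. Every $\theta\notin D$ lies in $G$ and has $c^*(\theta)=\ell$.

It suffices to analyze the trial with this $G$, with $\Delta$ the largest size of a query in $T^*$, and with $\ell\le L\le(1+1/M)\ell$. In this trial $L\le3\ell/2$, all queries of $P$ lie in $Q'$, and their indicator vector lies in $\mathcal X$.

**Step 1.** Suppose that $q_i$ is chosen at the set $S_i$, and put $R_i=c(q_i)/p_{S_i}(q_i)$. Then $R_i/4\le L/2<\ell$. Hence every object with $c^*(\theta)\le R_i/4$ belongs to a query in the longest prefix of $P$ of cost at most $R_i/4$. Each $q\in Q'$ has $p_{S_i}(q)\le c(q)/R_i$, so these objects have $p_{S_i}$-mass at most $1/4$. It follows that
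$$\pi(S_i)\le\tfrac43\Pr[c^*>R_i/4].$$
The sets $S_i\cap q_i$ are disjoint, and those with $R_i>y$ all lie in the first $S_i$ with $R_i>y$. The expected cost of step 1 is therefore
$$\sum_iR_i\,\pi(S_i\cap q_i)=\int_0^\infty\sum_{i:R_i>y}\pi(S_i\cap q_i)\,dy\le\frac43\int_0^\infty\Pr[c^*>y/4]\,dy=\frac{16}3\mathrm{OPT}.\tag{3}$$

Let $S$ be the set left after step 1. If it is nonempty, the stopping rule gives $p_S(D)\le\ell/(2L)\le1/2$, and so $\mathrm{OPT}\ge\ell\pi(S)/2$. In either case,
$$L\,\pi(S)\le3\,\mathrm{OPT}.\tag{4}$$

**Step 2.** We find $x$ by the method of Frank and Wolfe [24], applied to
$$\Phi(x)=\sum_{\theta\in S}p_S(\theta)\ln\bigl(x(\theta)+1/h\bigr).$$
Start at a vertex of $\mathcal X$. Linear programming either verifies (2) or finds a vertex $x'$ that violates it. In the latter case, the numbers
$$a_\theta=\frac{x'(\theta)-x(\theta)}{x(\theta)+1/h}$$
have $p_S$-mean greater than 1, and $|a_\theta|\le Nh$. Replace $x$ by $x+\epsilon(x'-x)$, where $\epsilon=1/(2N^2h^2)$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, this increases $\Phi$ by at least $\epsilon/2$.

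The range of $\Phi$ has length at most $\ln(1+Nh)$, so there are polynomially many iterations. Each iterate is a combination of polynomially many vertices and has polynomial bit length.

**Step 3.** Call a selected query *early* if $t_q\le h$, and *late* otherwise. For $\theta'\in q\cap(S\setminus G)$, the probability that $t_q>h$ and $q$ is the earliest query containing $\theta'$ is
$$\frac{x_q}{x(\theta')}e^{-hx(\theta')}\le\frac{x_q}\Delta.$$
Thus $q$ is late with probability at most $x_q$. The late queries contribute at most $L\pi(S)$ to the expected cost.

For $\theta\in S$, let $t_\theta=\min_{q\ni\theta}t_q$, which is exponential with rate $x(\theta)$ (and infinite if the rate is 0). Put
$$u_\theta=\mathbb E\min\{t_\theta,h\}\le\min\Bigl\{h,\frac1{x(\theta)}\Bigr\}\le\frac2{x(\theta)+1/h}.$$
The object $\theta$ pays for $q$ as an early query with probability at most $\int_0^hx_qe^{-tx(\theta)}dt=x_qu_\theta$, whether or not $\theta\in q$. Its expected payment for early queries is thus at most $Lu_\theta$. Applying (2) to the indicator vector of $P$ gives
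$$\sum_{\theta\in S\cap D}\pi(\theta)Lu_\theta\le4L\pi(S).\tag{5}$$

**Step 4.** Let $\xi_\theta$ be the number of rivals that remain when $\theta$ leaves the spine, with $\xi_\theta=0$ if it never leaves. Always $\xi_\theta\le\Delta$. Apply Lemma 1(a) to each mixed branch. The expected cost of step 4 is at most
$$\sum_{\theta\in\Theta}\pi(\theta)c^*(\theta)\bigl(\mathbb E\ln^+\xi_\theta+41\bigr).\tag{6}$$
We claim that
$$u_\theta+\mathbb E\ln^+\xi_\theta\le h+3\qquad\text{for }\theta\in S\cap G.\tag{7}$$

First condition on $t_\theta=t\le h$ and on the query $q$ that attains this time. A rival in $q\cap S$ remains only if no query containing it but not $\theta$ has come earlier. These queries have total rate at least $1-x(\theta)$, and their times are unaffected by the conditioning. The conditional mean of $\xi_\theta$ is therefore at most
$$\Delta e^{-t(1-x(\theta))}\le e^{h-t+tx(\theta)}.$$
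The last exponent is nonnegative. Jensen's inequality for $\ln(1+\xi_\theta)$ now bounds the conditional mean of $\ln^+\xi_\theta$ by $\ln2+h-t+tx(\theta)$.

Next suppose that $t_\theta>h$. Each rival $\theta'$ counted by $\xi_\theta$ has $t_{\theta'}>h$, and its earliest query contains $\theta$. For fixed $\theta'\in S\setminus G$, the event that both $t_\theta$ and $t_{\theta'}$ exceed $h$ has probability at most $e^{-h\max\{1,x(\theta)\}}$. Given this event, a particular $q\ni\theta'$ is earliest for $\theta'$ with probability $x_q/x(\theta')\le x_q$. Summing over $q\ni\theta$ and over the rivals in $q$, and using $h\ge1$, we get
$$\mathbb E[\xi_\theta\mathbf 1_{t_\theta>h}]\le\Delta\,x(\theta)e^{-h\max\{1,x(\theta)\}}\le\Delta e^{-h}\le1.$$

Together, the two cases bound the left side of (7) by $h+\ln2+x(\theta)u_\theta+1$. Since $x(\theta)u_\theta\le1$, this proves (7).

**Total cost.** For $\theta\in S\setminus D$ we have $\theta\in G$ and $c^*(\theta)=\ell$. By (7) and $u_\theta\le h\le M$,
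$$Lu_\theta+c^*(\theta)\,\mathbb E\ln^+\xi_\theta\le\ell(h+3)+\frac{\ell h}M\le c^*(\theta)(\ln\Delta+5).$$
For every other object, use $\ln^+\xi_\theta\le\ln\Delta$ in (6). Add (3), (5) and the cost of the late queries, and then apply (4):
$$\mathbb E\,c_{\rm avg}(\widehat T)\le\Bigl(\ln\Delta+5+41+\frac{16}3\Bigr)\mathrm{OPT}+5L\pi(S)\le(\ln\Delta+67)\,\mathrm{OPT}.$$
Finite precision adds at most $2\,\mathrm{OPT}$, as shown at the end of this appendix. There are polynomially many trials, and each greedy step splits the current set because its gain is positive (Lemma 3). Hence the running time is polynomial. □

**Lemma 1.** *Let $U$ be mixed and let $\theta\sim p_U$. Consider a finite deterministic procedure in which each step is either a greedy step or an arbitrary tree of queries. The expected total cost of its greedy steps is at most*
$$\mathbb E\bigl[c^*(\theta)(\Lambda(\theta)+41)\bigr]$$
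*in each of the following cases:*

*(a) $\Lambda(\theta)=\ln n_U(\theta)$;*

*(b) $\Lambda(\theta)=\ln(|U|/m)$, where $1\le m\le|U|$ and greedy steps are taken only at sets $S$ with $W(S)\ge m$.*

*Proof.* Let $S_t$ be the remaining set before step $t$. Given the history, $\theta$ has distribution $p_{S_t}$. At a greedy step, let $g_t$ be the gain of the chosen query, and let $R_t=\min_qc(q)/g(S_t,q)$. The step then costs $R_tg_t$. At other steps put $g_t=R_t=0$. Define
$$A(y)=\sum_{t:R_t>y}g_t,\qquad H=\Lambda(\theta)+35.$$
By Lemma 3,
$$\begin{aligned}\mathbb E\sum_tR_tg_t&\le\mathbb E\sum_tg_t\min\{c^*,2R_t\}=\mathbb E\int_0^{c^*}A(y/2)\,dy\\&\le\mathbb E[c^*H]+2\int_0^\infty\mathbb E(A(y)-H)^+dy.\end{aligned}\tag{8}$$

Fix $y>0$, and let $\sigma$ be the first step with $R_\sigma>y$. If there is no such step, then $A(y)=0$. Otherwise Lemma 3 implies that $c^*>R_\sigma/2$ with conditional probability at least $1/3$. Hence $\Pr[\sigma<\infty]\le3\Pr[c^*>y/2]$, whose integral over $y$ is $6\,\mathbb Ec^*$. By (8), it remains to show that $\mathbb E(A(y)-H)^+\le1/2$ conditionally on any history that reaches step $\sigma$. We condition on such a history from now on.

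Put $B_t=\sum_{\sigma\le s<t}g_s$. Lemma 2 and the inequality $e^{g/6}(1-g/6)\le1$ show that $e^{B_t/6}\Psi(S_t)$, for $t\ge\sigma$, is a nonnegative supermartingale starting at a value at most 1. For $z\ge0$, let $\rho$ be the first greedy step $t\ge\sigma$ with $B_t>z$. Optional stopping gives
$$\mathbb E[\Psi(S_\rho)\mathbf 1_{\rho<\infty}]\le e^{-z/6}.\tag{9}$$
Every gain is at most 6, so $A(y)>z+6$ implies $\rho<\infty$.

In case (b), inequality (9) and the first bound in (11) give, for $v\ge0$,
$$\Pr[A(y)>\ln(|U|/m)+6+v]\le4e^{-v/6}.\tag{10}$$

In case (a), inequality (10) holds with $m=1$. Let $\Theta^k$ be a group with the most members in $U$. Objects outside $\Theta^k$ have $n_U(\theta)\ge|U|/2$, so for them $\Lambda(\theta)+7\ge\ln|U|+6$. For the objects in $\Theta^k$, take $z=\ln|U\setminus\Theta^k|+v$. The second bound in (11), together with (9), gives
$$\Pr[\theta\in\Theta^k,\ A(y)>z+6]\le\mathbb E[p_{S_\rho}(\Theta^k)\mathbf 1_{\rho<\infty}]\le4e^{-v/6}.$$

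In both cases, then, $\Pr[A(y)>\Lambda(\theta)+7+v]\le8e^{-v/6}$. Integrating over $v\ge28$ yields
$$\mathbb E(A(y)-H)^+\le48e^{-14/3}<1/2.\qquad\square$$

**Lemma 2.** *We have $0\le\Psi\le1$, and no query increases the conditional expectation of $\Psi$. For every mixed $S\subseteq U$ and every group $\Theta^k$,*
$$\Psi(S)\ge\frac14\Bigl(\frac{W(S)}{|U|}\Bigr)^{1/6},\qquad\Psi(S)\ge\frac{p_S(\Theta^k)}{4\,|U\setminus\Theta^k|^{1/6}}.\tag{11}$$

*Proof.* Each $\psi_w$ lies in $[0,1]$. If $\psi_w(S)=0$, then $\psi_w$ vanishes on all subsets of $S$. Otherwise let $p=p_S$, let $\mu=p_{S\cap\Gamma_w}$, and let $\nu$ be uniform on $S\setminus\Gamma_w$. Write $p_b,\mu_b,\nu_b$ for the masses of $S^b$. Then $\psi_w(S^b)/\psi_w(S)=\mu_b\nu_b/p_b$, so
$$\sum_bp_b\Bigl(\frac{\psi_w(S^b)}{\psi_w(S)}\Bigr)^{1/6}=\sum_bp_b^{5/6}(\mu_b\nu_b)^{1/6}\le\sum_b\frac{5p_b+\mu_b\nu_b}6\le1.\tag{12}$$
This proves the first sentence.

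The numbers $a_w=p_S(\Gamma_w)|S\setminus\Gamma_w|/W(S)$ lie in $[0,1]$ and have average $1/4$. Since $\psi_w(S)^{1/6}\ge a_w(W(S)/|U|)^{1/6}$, the first bound in (11) follows.

For the second bound, fix $\theta'\in S\setminus\Theta^k$. A quarter of the $w$ have $\Theta^k\subseteq\Gamma_w$ and $\theta'\notin\Gamma_w$. For these $w$ we have $\psi_w(S)\ge p_S(\Theta^k)/|U\setminus\Theta^k|$. Finally, $p_S(\Theta^k)^{1/6}\ge p_S(\Theta^k)$. □

**Lemma 3.** *At every mixed $S\subseteq U$, some query has positive gain, and $R=\min_qc(q)/g(S,q)$ satisfies*
$$R\le\mathbb E_{\theta\sim p_S}\min\{c^*(\theta),2R\}.$$

*Proof.* Fix $w$ with $\psi_w(S)>0$, and take $p,\mu,\nu$ as in the proof of Lemma 2. Define
$$g_w(q)=6\Bigl(1-\sum_bp_b^{5/6}(\mu_b\nu_b)^{1/6}\Bigr),\qquad f(V)=\min\{p(V),\mu(V),\nu(V)\}.$$
Then $f(S)=1$, and $f$ vanishes on pure sets. Run $T^*$ on the objects of $S$. To an internal node reached by a nonempty set $V$, assign the number
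$$\delta=f(V)-\sum_b\frac{p(V^b)}{p(V)}f(V^b)\ge0.\tag{13}$$
Let $X_w(\theta)$ be the sum of these numbers along the path of $\theta$.

The sum of $p(V)\delta$ over all nodes telescopes, so $\mathbb E_pX_w=1$. If $\theta$ moves from $V$ to $V^b$, then $f(V)\le p(V)$ gives
$$\delta\le f(V)-f(V^b)+p(V^{1-b}).$$
Summing along the path shows that $X_w\le2$. By Lemma 4, each $\delta$ is at most $g_w(q)$, where $q$ is the query at the node.

By (1) and (12), $g(S,q)$ is a convex combination of the $g_w(q)$, with weights proportional to $\psi_w(S)^{1/6}$. Let $X$ be the same combination of the $X_w$. Then $0\le X\le2$ and $\mathbb E_pX=1$, and the gains $g(S,q)$ along the path of $\theta$ sum to at least $X(\theta)$. In particular, some gain is positive. Since $c(q)\ge R\,g(S,q)$ for all $q$, we have $\min\{c^*,2R\}\ge RX$. Taking expectations completes the proof. □

**Lemma 4.** *For every query $q$ and every nonempty $V\subseteq S$, the number $\delta$ in (13) is at most $g_w(q)$.*

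*Proof.* Let $s$ and $r$ be the largest and smallest of $p_1,\mu_1,\nu_1$. By exchanging the two answers if necessary, assume $r+s\le1$. If $s=0$, both quantities vanish. Otherwise put
$$d=p_1\le s,\qquad\eta=1-\frac s{1-r}\in[0,1-s].$$
We show that $\delta\le s+d\eta\le g_w(q)$.

We have $f(V)-f(V^0)\le s$ and $f(V)-f(V^1)\le z$, where $z=\min\{p(V),1-r\}$. Also $p(V^1)/p(V)\le d/z$. Therefore
$$\delta\le s+\frac dz(z-s)^+\le s+d\eta.$$

For the second inequality, rename $p,\mu,\nu$ as $\alpha,\beta,\gamma$, in an order such that $\alpha_1=s$ and $\beta_1=r$. Put $\lambda_0=1$ and $\lambda_1=(1-\eta)^{1/4}\le1-\eta/4$. Hölder's inequality gives
$$\begin{aligned}\sum_bp_b^{5/6}(\mu_b\nu_b)^{1/6}&=\sum_b(p_b\lambda_b)^{2/3}\,\gamma_b^{1/6}\,(\alpha_b\beta_b\lambda_b^{-4})^{1/6}\\&\le\Bigl(1-\frac{d\eta}4\Bigr)^{2/3}\Bigl((1-s)(1-r)+\frac{sr}{1-\eta}\Bigr)^{1/6}.\end{aligned}$$
The expression in the last parentheses equals $(1-r)(1-s+r)$, which is at most $(1-s/2)^2$. The binomial series gives $(1-d\eta/4)^{2/3}\le1-d\eta/6$ and $(1-s/2)^{1/3}\le1-s/6-s^2/36$. The sum is thus at most
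$$\Bigl(1-\frac{d\eta}6\Bigr)\Bigl(1-\frac s6-\frac{s^2}{36}\Bigr)=1-\frac{s+d\eta}6-\frac{s^2-d\eta\,s(1+s/6)}{36}.$$
The last fraction is nonnegative because $d\eta\le s(1-s)$. Hence $g_w(q)\ge s+d\eta$. □

**Finite precision.** At a mixed set we have $\Psi(S)\ge M^{-1/6}/4$ and $R\le c(Q)$. Polynomially many bits therefore suffice to find a query with $c(q)\le(1+\epsilon)R\,g(S,q)$, where $\epsilon=1/(M+41)$. The bound on $\mathbb E\sum_tR_tg_t$ in Lemma 1 holds for any choice of queries, so this changes the constant 41 to at most 42.

The spine depends only on the order of the times $t_q$ and on which of them exceed $h$. Every such outcome gives a correct tree, of cost at most $c(Q)$. The finite times have densities at most 1. Computing them to polynomially many bits thus samples the outcome within total variation distance $c_{\min}/c(Q)$. This adds at most $c_{\min}\le\mathrm{OPT}$ to the expected cost.

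## Appendix C. Proof of Theorem 2

We first define the clearing step. Suppose that $S$ is mixed, $|S|>4m$ and $W(S)<m$. Let $G$ be a largest set of the form $S\cap\Theta^k$, and put $Z=S\setminus G$. Each object of $Z$ has at least $|S|/2>2m$ rivals in $S$, so $p_S(G)>1/2$. Since $p_S(G)|Z|\le W(S)$, we also have $|Z|<2m$.

A tree *clears* $\theta\in G$ if no member of $Z$ reaches the same leaf as $\theta$. The clearing step applies Lemma 5 with $\tau=c_{\min},2c_{\min},4c_{\min},\dots$, and uses the first tree that clears $p_S$-mass at least $1/8$. This happens at the latest when $\tau\ge c(Q)$.

The chosen value satisfies
$$p_S(c^*>\tau/2)\ge1/4.\tag{14}$$
For $\tau=c_{\min}$ this is immediate. Otherwise the attempt with $\tau/2$ failed, so the objects of $G$ with $c^*\le\tau/2$ have mass less than $1/4$. Then (14) follows from $p_S(G)>1/2$.

By (14), the probability of ever taking a clearing step with $\tau>y$ is at most $4\Pr[c^*>y/2]$. Each clearing step ends the search with conditional probability at least $1/8$. Starting from the first such step, the expected number of clearing steps is therefore at most 8. A clearing step costs at most $4\tau$, so their expected total cost is at most
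$$4\int_0^\infty8\cdot4\Pr[c^*>y/2]\,dy=256\,\mathrm{OPT}.$$

The exact solutions are used on disjoint sets, and on each set they cost no more in expectation than $T^*$. They contribute at most $\mathrm{OPT}$. By Lemma 1(b), the greedy steps contribute at most $(\ln(M/m)+42)\,\mathrm{OPT}$, including the loss from finite precision. Since $m\ge\ln M$, the stated ratio follows.

Every step splits the current set, so the whole tree contains fewer than $M$ steps. Each is computed in $2^{O(m)}$ times polynomial time, and $m=O(\log M)$. □

**Lemma 5.** *Let $G=S\cap\Theta^k$, $Z=S\setminus G$ and $z=|Z|\ge1$. Given $\tau>0$, one can find, in $2^{11z}$ times polynomial time, a tree whose paths cost at most $4\tau$ and which clears prior mass at least $\pi(G_\tau)/2$. Here $G_\tau=\{\theta\in G:c^*(\theta)\le\tau\}$.*

*Proof.* We define a recursive procedure $\mathrm{Clear}(V,i,\beta)$. Its arguments are the remaining set $V$, a level $i$ and a budget $\beta\ge0$. Write $Y=V\cap Z$. The procedure maintains $|Y|\le z/2^i$, and the first call is $\mathrm{Clear}(S,0,2\tau)$.

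If $Y$ is empty, return a leaf. Otherwise put $n=2^{i+2}+1$, and enumerate all chains
$$Y=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_n\ne\emptyset,\qquad|Y_{j-1}\setminus Y_j|\le|Y|/2.$$
Each chain gives a candidate tree as follows.

1. For each $j$, find a cheapest set $C_j$ of queries that are constant on $Y_j$ and together separate every member of $Y_{j-1}\setminus Y_j$ from $Y_j$. This is a set cover problem on at most $z$ elements. Discard the chain if some $C_j$ does not exist or if their total cost exceeds $\beta$.
2. Form a path that asks $C_1,\dots,C_n$ in order and follows the answers of $Y_n$. On each branch that leaves the path, recurse at level $i+1$, with the budget reduced by the cost spent. For a branch that leaves during $C_j$, the remaining members of $Z$ lie in $Y_{j-1}\setminus Y_j$.
3. At the end of the path, the remaining members of $Z$ are exactly $Y_n$. A query constant on $Y_n$ clears the remaining objects of $G$ that give the other answer. Apply budgeted coverage with budget $\tau$ to these queries and objects, and ask the selected queries.

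Return the candidate that clears the most mass. The constant chain always gives a candidate. Along any path of the final tree, the sets $C_j$ cost at most $2\tau$ in total, and item 3 costs at most $2\tau$.

*Running time.* A call at level $i$ has at most $(n+1)^{|Y|}\le2^{(i+3)z/2^i}$ chains. Each chain makes at most $|Y|\le2^{z/2^i}$ calls whose sets meet $Z$. The number of chains examined at any one level is therefore at most
$$\prod_{i\ge0}2^{(i+4)z/2^i}=2^{10z}.$$
At most $1+\log_2z$ levels have nonempty $Y$, and at those levels $n\le4z+1$. Each chain takes $2^z$ times polynomial time.

*Cleared mass.* Let $d(v)$ be the cost of reaching a node $v$ of $T^*$, and let $T_\tau$ be the subtree of nodes with $d(v)\le\tau$. Call $(V,i,\beta)$ *funded* if $Y$ is empty, or if all of $Y$ reaches a node $v$ of $T_\tau$ with
$$\beta\ge\tau-d(v)+2^{-i}\tau.\tag{15}$$
The first call is funded, with $v$ the root. We prove by induction on $|Y|$ that a funded call clears mass at least $\pi(V\cap G_\tau)/2$. This is immediate for empty $Y$.

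Otherwise, descend from $v$ to a leaf of $T_\tau$. At each node, move to a child that receives at least half of the members of $Y$ at that node. Each edge loses at most $|Y|/2$ members.

Call a segment of this path *allowed* if it is a single edge, or if it costs at most $2^{-i-1}\tau$ and loses at most $|Y|/2$ members. Cut the path by repeatedly taking the longest allowed segment. Two consecutive segments together either cost more than $2^{-i-1}\tau$ or lose more than $|Y|/2$ members. Among disjoint such pairs, fewer than $2^{i+1}$ are of the first kind, and at most one is of the second. There are thus at most $n$ segments. Add empty segments to obtain endpoints $v=v_0,\dots,v_n$, and let $Y_j$ be the set of members of $Y$ that reach $v_j$.

This chain is among those enumerated. The queries on segment $j$ are a feasible choice for $C_j$, so $C_j$ costs at most $d(v_j)-d(v_{j-1})$. By (15), the chain is not discarded, and a branch that leaves during $C_j$ has remaining budget at least
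$$\tau-d(v_j)+2^{-i}\tau.$$
If segment $j$ is a single edge, the members of $Z$ on this branch all reach the sibling of $v_j$, which has the same value of $d$. Otherwise they all reach $v_{j-1}$, and $d(v_j)\le d(v_{j-1})+2^{-i-1}\tau$. In both cases the recursive call is funded, so the induction hypothesis applies to it.

It remains to consider the end of the path. The queries from the root of $T^*$ to $v_n$ cost at most $\tau$ and are constant on $Y_n$. Every object of $G_\tau$ disagrees with $Y_n$ on one of them. Indeed, an object of $G_\tau$ that agreed on all of them would reach the leaf $v_n$ of $T_\tau$. Since its cost is at most $\tau$, this would be its leaf in $T^*$, and that leaf would also contain the rivals $Y_n$. Budgeted coverage therefore clears mass at least half that of the part of $G_\tau$ reaching the end of the path.

The branches and the end of the path partition $V$. Hence this candidate clears mass at least $\pi(V\cap G_\tau)/2$, and so does the candidate returned. □
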